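\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\s}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Universal polyhedral restrictions for optimal power flow in distribution networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal power flow (OPF) problem is posed over the set of loads for which the AC power flow equations have a solution within the voltage limits. This set is not convex. One remedy is to optimize over a convex or polyhedral subset, called a restriction, and many such subsets have been proposed. For radial networks, we construct a family of polyhedral restrictions that is universal: up to a relative margin $\eps$, every closed convex restriction of the high-voltage feasibility region is contained in a member of the family. For $N$ load buses, each member uses $O(N\log(2\kappa/\eps))$ inequalities, where $\kappa$ is a condition number of the network. This order is optimal for small $\eps$. The result allows arbitrary consumption, and reverse flows up to an explicit threshold set by the spread of the impedance angles. The threshold is sharp: arbitrarily little above it, $2^{\Omega(N)}$ inequalities can be necessary.
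\end{abstract}

\section{Introduction}
In the optimal power flow (OPF) problem, an operator chooses the consumption and generation in an electricity network at least cost. The choice must lie in the \emph{feasibility region}, the set of loads for which the AC power flow equations have a solution that respects the voltage limits. Because the equations are quadratic, this region is in general not convex.

In \emph{distribution networks}, vehicle charging pushes voltages toward their lower limits and solar generation pushes them toward their upper limits. It is therefore useful to have linear constraints on the loads that guarantee both limits. Christianen, van Kempen, Vlasiou and Zwart \cite{CKVZ} gave such a \emph{polyhedral restriction}, built around a known operating point by Brouwer's theorem. Their theorem does not say how much of the region is lost, and they report a gap of about $30\%$ for a generation problem on three nodes.

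We ask how large a polyhedral restriction of small size can be. Under an explicit bound on reverse flows, it can be essentially as large as any convex restriction, however that restriction was obtained. Beyond the bound, this fails by an exponential amount.

Conditions for the existence of power flow solutions were derived by fixed-point methods in \cite{BZ,Wang} and strengthened by Cui and Sun \cite{CuiSun}. For radial networks with a uniform resistance-to-reactance ratio, Dvijotham, Mallada and Simpson-Porco \cite{DMS} showed that a solvable load has a componentwise highest solution, and that a convex relaxation finds it. We need such a solution for unequal ratios.

The second-order cone relaxation \cite{Jabr,FL} enlarges the feasibility region. Gan, Li, Topcu and Low \cite{Gan} proved it exact under their condition C1, once the upper voltage limits are imposed on the lossless linear model. Their modified problem is a convex restriction, and up to the margin $\eps$ it is the member of our family based at zero load. We borrow their idea of following a decrease in losses toward the root. Dai \cite{Dai} studies regularity and monotonicity under related conditions.

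Other convex restrictions come from envelopes of the nonlinear terms \cite{Lee}, from bounds on the line currents \cite{NA}, and from augmented relaxations \cite{Nick,LP}. Closest in aim is the work of Zhang, Tabas and Zhang \cite{ZTZ}, who construct restrictions for radial networks from tangent hyperplanes in transformed angle variables and show that they are maximal in a suitable sense. We work in the space of loads, with variable voltage magnitudes. To our knowledge, no earlier family has been shown to contain all convex restrictions in this setting.

Our contributions are the following.
\begin{enumerate}
\item We give polyhedral restrictions of nearly linear size that contain, up to a margin $\eps$, every closed convex restriction of the high-voltage feasibility region (Theorem~\ref{thm:main}).
\item We prove that both their size and the bound on reverse flows are optimal (Theorem~\ref{thm:sharp}).
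\item With no bound on the flows, we describe exactly what the self-mapping argument of \cite{CKVZ} can certify (Proposition~\ref{prop:self}), and we use this to compare the two constructions.
\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the results and a sequential optimization method. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Model description}\label{sec:model}
\subsection{Notation}
The network is a tree with root $0$ (the slack bus) and load buses $\mathcal N=\{1,\dots,N\}$. Line $j$ joins bus $j$ to its parent $\pi(j)$. Its impedance $z_j\ne0$ lies in the closed first quadrant $\mathbb C_+$. We write $\mathcal P(j)$ for the set of lines between $0$ and $j$, and $\mathcal N(j)$ for the set consisting of $j$ and its descendants. The load at bus $j$ is $s_j\in\mathbb C$, with consumption counted positive. We put
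\[
\Lambda_j=\sum_{k\in\mathcal N(j)}s_k,\qquad Z_{jk}=\sum_{l\in\mathcal P(j)\cap\mathcal P(k)}z_l .
\]
Thus $\Lambda_j$ is the flow on line $j$ in the absence of losses.

We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\ip ab=\re(a^*b)$, and write $|a|_1=|\re a|+|\im a|$. A polyhedron may be described with auxiliary variables and linear equations. Its \emph{size} is the least number of inequalities in such a description.

\subsection{Power flow equations}
For a given slack voltage $V_0$, the bus voltages satisfy
\begin{equation}\label{eq:G}
V_j=G_j(\mathbf V):=V_0-\sum_k Z_{jk}s_k^*/V_k^*,\qquad j\in\mathcal N.
\end{equation}
Let $v_j=|V_j|^2$, let $\ell_j$ be the squared magnitude of the current on line $j$, and let $S_j$ be the power that this line delivers to bus $j$. On a tree, \eqref{eq:G} is equivalent to the branch flow equations \cite{BW,FL}
\begin{subequations}\label{eq:bf}
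\begin{align}
S_j&=s_j+\sum_{k:\pi(k)=j}(S_k+z_k\ell_k),\label{eq:bfa}\\
v_{\pi(j)}&=v_j+2\ip{z_j}{S_j}+|z_j|^2\ell_j,\label{eq:bfb}\\
\ell_j&=|S_j|^2/v_j.\label{eq:bfc}
\end{align}
\end{subequations}
The phasors are recovered from $V_{\pi(j)}=V_j(1+z_jS_j^*/v_j)$.

Fix limits $\underline v_j\le\overline v_j$ with $0<\underline v_j<v_0$. A \emph{state} of the load $\s$ is a triple $y=(\mathbf S,\boldsymbol\ell,\mathbf v)$ that satisfies \eqref{eq:bfa}, \eqref{eq:bfb} and $v_j\ge\underline v_j$ for all $j$. A state is
\begin{itemize}
\item a \emph{solution} if \eqref{eq:bfc} holds for all $j$;
\item \emph{relaxed} if $\ell_j\ge|S_j|^2/v_j$ for all $j$;
\item \emph{strict} if $\ell_j>|S_j|^2/v_j$ and $v_j>\underline v_j$ for all $j$.
\end{itemize}
The pairs $(\s,y)$ with $y$ relaxed form a closed convex set. In a relaxed state, $S_j-\Lambda_j$ is a nonnegative combination of impedances, so
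\begin{equation}\label{eq:bound}
v_j+|z_j|^2\ell_j\le v_{\pi(j)}-2\ip{z_j}{\Lambda_j}.
\end{equation}
Hence the relaxed states of a bounded set of loads form a bounded set.

A solution is the \emph{high-voltage solution} of $\s$ if its vector $\mathbf v$ is componentwise at least that of every solution of $\s$. It is unique when it exists, because $\mathbf v$ determines $\mathbf S$ and $\boldsymbol\ell$ from the leaves upward. We denote its squared voltages by $v_j^+(\s)$.

\subsection{OPF formulation}
Let $\mathcal S\subseteq\mathbb C^N$ be a polyhedron of admissible loads. The feasibility region and its high-voltage part are
\begin{align*}
F&=\{\s\in\mathcal S:\ \s\text{ has a solution with }v_j\le\overline v_j\text{ for all }j\},\\
F^+&=\{\s\in\mathcal S:\ \s\text{ has a high-voltage solution, and }v^+_j(\s)\le\overline v_j\text{ for all }j\}.
\end{align*}
A \emph{restriction} of either set is a subset of it. Both sets are bounded, and $F^+\subseteq F$. The set $F$ is the region defined by the OPF constraints in \cite[Eq.~(10)]{CKVZ}. That paper goes on to confine each phasor to a disc, a step that we do not need.

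\begin{remark}\label{rem:unique}
The sets $F$ and $F^+$ agree on all loads with
\begin{equation}\label{eq:unique}
\max_j\sum_k|Z_{jk}||s_k|/\underline v_k<1 .
\end{equation}
Indeed, by \eqref{eq:G} two solutions satisfy $|V_j-V'_j|\le\sum_k|Z_{jk}||s_k||V_k-V_k'|/\underline v_k$, so they coincide. For comparison, the zero-load certificate of \cite{Wang} requires $\sum_k|Z_{jk}||s_k|/v_0<1/4$.
\end{remark}

\subsection{Moderate loads}
We call a load \emph{moderate} if it satisfies at least one of the following conditions.
\begin{itemize}
\item[(A)] All impedances lie in a closed sector $C$ with apex $0$ and opening $\Phi\in(0,\pi/2]$, the numbers $\sigma_k=|z_k|\dist(\Lambda_k,C)/\underline v_k$ are less than $1$, and
\begin{equation}\label{eq:A}
\prod_{k\in\mathcal P(j)}\frac{1+\sigma_k}{1-\sigma_k}\le\cot\frac\Phi2,\qquad j\in\mathcal N.
\end{equation}
\item[(B)] There are $b_k\in\mathbb C_+$ with $\Lambda_k+b_k\in\mathbb C_+$ such that the real-linear maps $A_kd=d-2z_k\ip{b_k}d/\underline v_k$ satisfy $A_{k_1}\cdots A_{k_{m-1}}z_{k_m}\in\mathbb C_+$ for every chain of lines with $\pi(k_{i+1})=k_i$.
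\end{itemize}
Condition (A) holds whenever there are no reverse flows, with $C=\mathbb C_+$. For a uniform resistance-to-reactance ratio it holds whenever $|z_k||\Lambda_k|<\underline v_k$ for all $k$, since $\Phi$ can be taken small. Condition (B) is the non-strict form of C1 in \cite{Gan}, where C1 is verified for four IEEE test feeders and two real networks.

\begin{remark}\label{rem:linear}
The function $\ln\frac{1+\sigma}{1-\sigma}$ is convex on $[0,1)$ and vanishes at $0$, so it is superadditive. Therefore \eqref{eq:A} follows from $\sum_{k\in\mathcal P(j)}\sigma_k\le\tan(\pi/4-\Phi/2)$. For $\Phi=\pi/3$ and $\underline v_k=0.81$, this allows $\sum_{k\in\mathcal P(j)}|z_k|\dist(\Lambda_k,C)\le0.217$, whereas a $10\%$ voltage rise on a resistive line corresponds to $0.11$. After bounding the distances in the norm $|\cdot|_1$, this condition takes $O(N)$ linear inequalities, which can be added to any $\mathcal S$.
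\end{remark}

\section{Main results}\label{sec:main}
Our restrictions have two parts. A fixed polyhedron $L_\eps$ ensures solvability and the lower limits. One half-space per bus ensures the upper limits.

For the first part, put
\[
U=\max\{v_0,\overline v_1,\dots,\overline v_N\},\quad \mu=v_0-\max_j\underline v_j,\quad \kappa_0=\sum_k|z_k|\sum_k|z_k|^{-1},\quad \kappa=\kappa_0U/\mu .
\]
Let $L$ be the convex set of loads that have a relaxed state with all $v_j\le U$. Then $F\subseteq L$ and $\mathbf 0\in L$. Ben-Tal and Nemirovski \cite[Theorem~1.1]{BTN} construct, for each $\nu\in(0,1]$, a polyhedral cone $\Pi_\nu\subseteq\mathbb R^3\times\mathbb R$, using $O(\log(2/\nu))$ inequalities and variables, such that
\[
\{(\mathbf u,m):\|\mathbf u\|_2\le m\}\subseteq\Pi_\nu\subseteq\{(\mathbf u,m):\|\mathbf u\|_2\le(1+\nu)m\}.
\]
For a state, let $\mathbf u_j=(2(v_j+z_jS_j^*),\,v_{\pi(j)}-v_j)\in\mathbb R^3$ and $m_j=v_{\pi(j)}+v_j$. For $\eps\in(0,1)$ and $\nu=\eps/(40\kappa^2)$, define
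\[
L_\eps=(1-\eps)\,\{\s:\ \s\text{ has a state with }v_j\le U\text{ and }(\mathbf u_j,m_j)\in\Pi_\nu\text{ for all }j\}.
\]

For the second part, let the load $\hs$ have high-voltage solution $\hat y$, and put $g_k=\hat S_k/\hat v_k$. Consider the square linear system formed by \eqref{eq:bfa}, \eqref{eq:bfb} and
\begin{equation}\label{eq:tangent}
\ell_k=2\ip{g_k}{S_k}-|g_k|^2v_k,\qquad k\in\mathcal N.
\end{equation}
When it is nonsingular, we write $T_j(\s;\hs)$ for the value of $v_j$ that it assigns to the load $\s$. This is an affine function of $\s$. For example, $T_j(\s;\mathbf 0)=v_0-2\re(\mathbf Z\s^*)_j$ is the lossless linear model.

\begin{theorem}\label{thm:main}
Suppose that every load in $\mathcal S$ is moderate, and let $\eps\in(0,1)$. For base points $\hs^1,\dots,\hs^N\in\mathcal S\cap L_\eps$, put
\[
P(\hs^1,\dots,\hs^N)=\{\s\in\mathcal S\cap L_\eps:\ T_j(\s;\hs^j)\le\overline v_j\text{ for all }j\in\mathcal N\}.
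\]
\begin{itemize}
\item[(i)] Each such set is a well-defined polyhedral restriction of $F^+$, and hence of $F$. It adds $O(N\log(2\kappa/\eps))$ inequalities and variables to those of $\mathcal S$.
\item[(ii)] For every closed convex $K\subseteq F^+$ that meets $L_\eps$, there are base points in $K\cap L_\eps$ with $K\cap L_\eps\subseteq P(\hs^1,\dots,\hs^N)$. In particular, if $\mathbf 0\in K$, then
\[
(1-\eps)K\subseteq P(\hs^1,\dots,\hs^N)\subseteq F^+ .
\]
\item[(iii)] Every $\hs\in F^+\cap L_\eps$ lies in $P(\hs,\dots,\hs)$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas. The first turns relaxed states into solutions, and it is the only one that uses the form of (A) and (B). The second shows that $L_\eps$ is large and leaves some slack. The third shows that the linearizations overestimate the voltages.

\begin{lemma}\label{lem:high}
If a moderate load $\s$ has a relaxed state, then it has a high-voltage solution, and $v_j\le v_j^+(\s)$ for every relaxed state of $\s$ and every $j$.
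\end{lemma}

\begin{lemma}\label{lem:poly}
We have $(1-\eps)L\subseteq L_\eps$, and every load in $L_\eps$ has a strict state.
\end{lemma}

\begin{lemma}\label{lem:tangent}
Suppose that every load in $\mathcal S$ is moderate and that $\hs\in\mathcal S$ has a strict state. Then the system defining $T_j(\cdot\,;\hs)$ is nonsingular. If $\s\in\mathcal S$ has a relaxed state, then $t\mapsto v_j^+(\hs+t(\s-\hs))$ is concave on $[0,1]$, with right derivative $T_j(\s;\hs)-v_j^+(\hs)$ at $0$. In particular, $v_j^+(\s)\le T_j(\s;\hs)$, with equality for $\s=\hs$.
\end{lemma}

These lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:high} and~\ref{lem:poly}, every load in $\mathcal S\cap L_\eps$ has a strict state and a high-voltage solution. By Lemma~\ref{lem:tangent}, the functions $T_j$ are defined, and $v_j^+(\s)\le T_j(\s;\hs^j)\le\overline v_j$ on $P(\hs^1,\dots,\hs^N)$. The description uses $N$ copies of $\Pi_\nu$ and $3N$ further inequalities. This proves (i). Part (iii) follows from the equality case of Lemma~\ref{lem:tangent}.

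For (ii), the set $K\cap L_\eps$ is compact and convex. By \eqref{eq:bound}, so is the set of pairs $(\s,y)$ with $\s\in K\cap L_\eps$ and $y$ a relaxed state of $\s$. Maximize $v_j$ over these pairs, and let $\hs^j$ be the load of a maximizer. By Lemma~\ref{lem:high}, $\hs^j$ maximizes $v_j^+$ on $K\cap L_\eps$. For $\s\in K\cap L_\eps$, the right derivative in Lemma~\ref{lem:tangent} is therefore at most zero, which gives
\[
T_j(\s;\hs^j)\le v_j^+(\hs^j)\le\overline v_j .
\]
Finally, if $\mathbf 0\in K$, then $(1-\eps)K\subseteq K\cap(1-\eps)L\subseteq K\cap L_\eps$.
\end{proof}

\begin{remark}\label{rem:centre}
The proof finds the base points by $N$ convex programs. The centre of the contraction in (ii) need not be $\mathbf 0$. Suppose that $\hs\in K$ has loading margin $\gamma\in(0,1]$, meaning $\hs\in(1-\gamma)L$. Convexity of $K$ and $L$ gives $\hs+(1-\eps)(K-\hs)\subseteq K\cap(1-\eps\gamma)L$, so the theorem applies with $\eps\gamma$ in place of $\eps$.
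\end{remark}

If the loads in $\mathcal S$ are moderate and satisfy \eqref{eq:unique}, then (ii) covers every closed convex restriction of $F$. This includes those of \cite{CKVZ,Gan,Lee,NA,Nick,LP}, applied to the present model at any operating point.

For an explicit comparison with \cite{CKVZ}, we record the exact reach of the argument used there. The next statement is elementary, and it is close in spirit to the invariant sets of \cite{Wang,CuiSun}. It does not assume moderate loads.

\begin{proposition}\label{prop:self}
Let $\Delta\in(0,1)$, let $\hat V_k\neq0$, and let $D=\{\mathbf V:|V_k-\hat V_k|\le\Delta|\hat V_k|\text{ for all }k\}$. Then $G(D)\subseteq D$ if and only if, for all $j$,
\begin{equation}\label{eq:self}
\Big|(1-\Delta^2)(V_0-\hat V_j)-\sum_k\frac{Z_{jk}s_k^*}{\hat V_k^*}\Big|+\Delta\sum_k\frac{|Z_{jk}||s_k|}{|\hat V_k|}\le\Delta(1-\Delta^2)|\hat V_j| .
\end{equation}
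In that case $G$ has a fixed point in $D$.
\end{proposition}

\begin{proof}
As $V_k$ ranges over its disc, $1/V_k^*$ ranges over the disc with centre $1/((1-\Delta^2)\hat V_k^*)$ and radius $\Delta/((1-\Delta^2)|\hat V_k|)$. So $G_j(D)$ is a sum of discs, and hence a disc. Inequality \eqref{eq:self} says that its radius plus the distance from its centre to $\hat V_j$ is at most $\Delta|\hat V_j|$. The last claim follows from Brouwer's theorem.
\end{proof}

Using $|\cdot|_1$ for the first modulus in \eqref{eq:self} and for each $|s_k|$ gives a polyhedron $Q$ of loads with a fixed point in $D$, for every radial network. Now take $V_0=\hat V_k=1$. In terms of net loads, the polyhedron of \cite[Corollary~3.1]{CKVZ} is
\[
P_0=\Big\{\s:\ |(\mathbf Z\s^*)_j|_1+\Delta\sum_k|Z_{jk}|_1|s_k|_1\le\Delta(1-\Delta)^2\text{ for all }j\Big\}.
\]

\begin{corollary}
Let $V_0=\hat V_k=1$, $\underline v_j=(1-\Delta)^2$ and $\overline v_j=(1+\Delta)^2$. Then $\frac{1+\Delta}{1-\Delta}P_0\subseteq Q$. If $\mathcal S$ contains $\mathbf 0$ and consists of moderate loads, then also $\mathcal S\cap(1-\eps)Q\subseteq P(\mathbf 0,\dots,\mathbf 0)$.
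\end{corollary}

\begin{proof}
The first inclusion follows from $|Z_{jk}|\le|Z_{jk}|_1$. By Proposition~\ref{prop:self}, $Q\subseteq L$, so $(1-\eps)Q\subseteq L_\eps$. On $(1-\eps)Q$ we have $|(\mathbf Z\s^*)_j|\le\Delta$, so $T_j(\s;\mathbf 0)\le1+2\Delta\le\overline v_j$.
\end{proof}

Our second main result shows that neither the size in Theorem~\ref{thm:main} nor the constant in \eqref{eq:A} can be improved. It is proved in the appendix.

\begin{theorem}\label{thm:sharp}
(a) For every $N$ there is an instance with moderate loads and $\kappa=O(N^2)$ in which $F=F^+$ is convex and contains $\mathbf 0$, and every polyhedron $P$ with $(1-\eps)F\subseteq P\subseteq F$ has size at least $\frac N2\log_2\frac1{1000\eps}$.

(b) Let $\Phi\in(0,\pi/2]$ and $\beta>\cot(\Phi/2)$. There are $c,\gamma>0$ and, for infinitely many $N$, an instance with the following properties.
\begin{itemize}
\item The impedances lie in a sector of opening $\Phi$, $\kappa=O(N^2)$, and $F=F^+$.
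\item $\mathcal S$ is a box on which all $\sigma_k<1$ and all products in \eqref{eq:A} are at most $\beta$.
\item There are a compact convex $K\subseteq F$ and a load $\hs\in K\cap(1-\gamma)L$ such that every polyhedral restriction of $F$ containing $\hs+\frac12(K-\hs)$ has size at least $2^{cN}$.
\end{itemize}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} up to a constant factor when $\eps\le1/(2000N)$. In part (b), if $\beta$ were equal to $\cot(\Phi/2)$, then Remark~\ref{rem:centre} would give a restriction of size $O(N\log N)$.

As in \cite{CKVZ}, the restrictions can be used sequentially to minimize a linear cost $f$. Algorithm~\ref{alg} is an instance of the inner approximation scheme of Marks and Wright \cite{MW}.

\begin{algorithm}
\caption{Sequential optimization over polyhedral restrictions.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\eps$ and $\s^{(0)}\in F^+\cap L_\eps$.
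\FOR{$k=0,1,2,\dots$}
\STATE Compute the high-voltage solution of $\s^{(k)}$ and the functions $T_j(\cdot\,;\s^{(k)})$.
\STATE Let $\s^{(k+1)}$ minimize $f$ over $P(\s^{(k)},\dots,\s^{(k)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under the hypothesis of Theorem~\ref{thm:main}, parts (i) and (iii) show that all iterates are feasible and that the cost never increases. Unlike in \cite{CKVZ}, the voltage allowance is not reduced between iterations. If none of the $N$ tangent constraints is active at $\s^{(k+1)}$, then this load minimizes $f$ over $\mathcal S\cap L_\eps$. If also $\mathbf 0\in\mathcal S$, then $f(\s^{(k+1)})\le(1-\eps)\min_Ff$. We do not claim global optimality in other cases.

\section{A three-node example}\label{sec:example}
We take the three-node line of \cite{CKVZ} and omit its small reactances, so that everything can be computed by hand. Thus $z_1=z_2=0.01$, $V_0=1$ and $0.9\le|V_j|\le1.1$, and the loads $p_1,p_2\in[-35,35]$ are real. Since $|z_k||\Lambda_k|\le0.7<0.81$, all these loads are moderate. We minimize $p_1+p_2$.

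Feasible voltages are real and positive, and they satisfy
\begin{equation}\label{eq:ex}
0.01\,p_1=V_1(1-2V_1+V_2),\qquad 0.01\,p_2=V_2(V_1-V_2).
\end{equation}
Hence $0.01(p_1+p_2)=V_1(1-V_1)-(V_1-V_2)^2$. The minimum of $p_1+p_2$ is $-15$, attained at $\mathbf V=(1.1,0.9)$ and $\mathbf p^\star=(-33,18)$. This load satisfies \eqref{eq:unique}.

Consider the loads $t\mathbf p^\star$ with $0\le t\le1$. They have high-voltage solutions by Lemma~\ref{lem:high}, and $v_2^+\le T_2(t\mathbf p^\star;\mathbf 0)=1-0.06t$. Differentiating \eqref{eq:ex} gives $dV_1/dt=33/760>0$ at $t=1$, so the concave function $v_1^+$ is at most $1.21$ on the segment. The segment is therefore a convex restriction of $F^+$, and Theorem~\ref{thm:main}(ii) applies to it. The table compares the resulting value with three restrictions built at zero load.

\begin{center}
\begin{tabular}{lc}
\hline
Set & Minimum of $p_1+p_2$\\ \hline
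Polyhedron $P_0$ of \cite{CKVZ} & $-81/11\approx-7.36$\\
Exact self-mapping condition \eqref{eq:self} & $-9$\\
Upper limits on the lossless model \cite{Gan} & $-10.5$\\
Polyhedron from Theorem~\ref{thm:main}(ii) & at most $-15(1-\eps)$\\
Feasibility region $F$ & $-15$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}
For moderate loads, choosing a convex restriction of the high-voltage feasibility region reduces to choosing one operating point per bus. Linear constraints then lose only a margin $\eps$, at a cost logarithmic in $1/\eps$. Just above the threshold \eqref{eq:A}, no family of polyhedra of subexponential size has this property on all networks, although Proposition~\ref{prop:self} still provides a restriction there. Our lower bound uses voltage limits that differ between buses. We leave open the sharp threshold for uniform limits, as well as extensions to line current limits and meshed networks.

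\appendix
\subsection{Proof of Lemma~\ref{lem:high}}
Fix a moderate load. Let $C$ be the sector in (A), or $C=\mathbb C_+$ under (B). When line $j$ is fixed, we write $z=z_j$ and
\[
\omega(v,S)=v+2\ip zS+|z|^2|S|^2/v .
\]

\emph{Step 1: one line.} We construct convex cones $C_0,\dots,C_N\subseteq\mathbb C$ such that the following holds for every line $j$ and all $S,S'\in\Lambda_j+C$ with $d:=S-S'\in C_j$.
\begin{itemize}
\item[(P1)] $\omega(v,S')\le\omega(v,S)$ for all $v\ge\underline v_j$.
\item[(P2)] If $v'\ge v\ge\underline v_j$, $\ell\ge|S|^2/v$, $\ell'=|S'|^2/v'$ and $v+2\ip zS+|z|^2\ell\le\omega(v',S')$, then $d':=d+z(\ell-\ell')\in C_{\pi(j)}$.
\end{itemize}
We use two facts. With $g=S'/v'$,
\begin{align}
\omega(v,S)-\omega(v,S')&=2\ip zd+|z|^2\ip{S+S'}d/v,\label{eq:f1}\\
\ell-\ell'&\ge2\ip gd+|g|^2(v'-v).\label{eq:f2}
\end{align}
The second follows from $|S|^2/v\ge2\ip gS-|g|^2v$, which is an equality at $(S',v')$.

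\emph{Under (A),} define $\psi_0=\pi/2$ and
\[
\tan\frac{\psi_j}2=\prod_{k\in\mathcal P(j)}\frac{1-\sigma_k}{1+\sigma_k}.
\]
By \eqref{eq:A}, $\Phi\le\psi_j\le\psi_{\pi(j)}\le\pi/2$. Let $C_j$ consist of $0$ and the vectors that make an angle of at most $\psi_j$ with every nonzero element of $C$. This is a convex cone, and $C\subseteq C_j\subseteq C_{\pi(j)}$. Since $d$ has a nonnegative inner product with every element of $C$,
\begin{equation}\label{eq:f3}
|z|\ip Xd\ge-\sigma_j\underline v_j|d|\qquad\text{for all }X\in\Lambda_j+C.
\end{equation}
From $\tan(\psi_j/2)\le\frac{1-\sigma_j}{1+\sigma_j}$ we get $\cos\psi_j\ge2\sigma_j/(1+\sigma_j^2)\ge\sigma_j$. So \eqref{eq:f1} is at least $2|z||d|(\cos\psi_j-\sigma_j)\ge0$, which proves (P1).

For (P2), put $e=z/|z|$ and $c=|z|(\ell-\ell')$, so that $d'=d+ce$. If $c\ge0$, then $d'\in C_j+C\subseteq C_{\pi(j)}$. Suppose that $c<0$. Then $d\ne0$ by \eqref{eq:f2}. Let $t=\min\{|z||g|,\sigma_j\}$. By \eqref{eq:f3} and the Cauchy--Schwarz inequality, $|z|\ip gd\ge-t|d|$. The last hypothesis of (P2) reads $(v'-v)/|z|\ge2\ip ed+c$. Since $v'\ge v$, \eqref{eq:f2} gives
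\[
c\ge-2t|d|+t^2(v'-v)/|z|\ge-2t|d|+t^2(2\ip ed+c).
\]
If $\phi\le\psi_j$ is the angle between $d$ and $e$, this rearranges to
\begin{equation}\label{eq:f4}
\ip e{d'}\ge|d|\,\frac{(1+t^2)\cos\phi-2t}{1-t^2}.
\end{equation}
If $\phi=0$, then $d'$ is a positive multiple of $e$, and we are done. Otherwise, $d$ and $d'$ have the same component orthogonal to $e$, of length $|d|\sin\phi$. So $d'$ lies on the same side of $e$ as $d$, at an angle $\phi'>\phi$ from $e$. By \eqref{eq:f4} and the half-angle formulas,
\[
\cot\phi'\ge\frac{(1+t^2)\cos\phi-2t}{(1-t^2)\sin\phi}=\cot\chi(\phi),\qquad\text{where }\tan\frac{\chi(\phi)}2=\frac{1+t}{1-t}\tan\frac\phi2 .
\]
On $(0,\psi_j]$ we have $\phi\le\chi(\phi)\le\psi_{\pi(j)}\le\pi/2$, and hence $d\chi/d\phi=\sin\chi/\sin\phi\ge1$. The angle between $d$ and $d'$ is therefore
\[
\phi'-\phi\le\chi(\phi)-\phi\le\chi(\psi_j)-\psi_j\le\psi_{\pi(j)}-\psi_j .
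\]
Since $d\in C_j$, we conclude that $d'\in C_{\pi(j)}$.

\emph{Under (B),} let $C_i$ be the convex cone generated by $0$ and the vectors $A_{k_1}\cdots A_{k_{m-1}}z_{k_m}$, $m\ge1$, over all chains with $\pi(k_1)=i$. Then $C_i\subseteq\mathbb C_+$, $z_j\in C_{\pi(j)}$ and $A_jC_j\subseteq C_{\pi(j)}$. For $X\in\Lambda_j+\mathbb C_+$ we have $\ip Xd\ge-\ip{b_j}d$, and $\ip{b_j}d\ge0$. So \eqref{eq:f1} is at least $\ip z{d+A_jd}\ge0$, which proves (P1). By \eqref{eq:f2}, $\ell-\ell'\ge-2\ip{b_j}d/\underline v_j$. Thus $d'$ is $A_jd$ plus a nonnegative multiple of $z$, which proves (P2).

\emph{Step 2: induction over subtrees.} A \emph{$j$-state} is a family $(S_k,\ell_k,v_k)_{k\in\mathcal N(j)}$ that satisfies \eqref{eq:bfa}, $v_k\ge\underline v_k$ and $\ell_k\ge|S_k|^2/v_k$ for all $k\in\mathcal N(j)$, and \eqref{eq:bfb} for $k\ne j$. It is \emph{exact} if \eqref{eq:bfc} holds throughout. Its \emph{input voltage} is $v_j+2\ip{z_j}{S_j}+|z_j|^2\ell_j$, and its \emph{input power} is $S_j+z_j\ell_j$. Every $j$-state has $S_j\in\Lambda_j+C$. We prove the following claim from the leaves upward.

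\emph{Claim.} Suppose that the set $\mathcal X$ of $j$-states with input voltage at most $w$ is nonempty. Then there is an exact $j$-state $y'$ with input voltage $w$ such that, for each $y\in\mathcal X$, the voltages of $y$ are at most those of $y'$, and the input power of $y$ minus that of $y'$ lies in $C_{\pi(j)}$.

The set $\mathcal X$ is compact, by the argument for \eqref{eq:bound}. Let $v'$ be the maximum of $v_j$ on $\mathcal X$, and let $\tilde S$ be the value of $S_j$ at a maximizer. For $x\ge v'$, apply the claim to each child of $j$ with input voltage $x$. Complete the resulting states by $v_j=x$, \eqref{eq:bfa} and \eqref{eq:bfc}. This gives an exact $j$-state $y(x)$, whose flow on line $j$ we call $S(x)$. It has the following property, which is trivial if $j$ is a leaf:
\begin{equation}\label{eq:dom}
\text{every $j$-state with $v_j\le x$ has voltages at most those of $y(x)$, and $S_j-S(x)\in C_j$.}
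\end{equation}

By \eqref{eq:dom} and (P1), $\omega(v',S(v'))\le\omega(v',\tilde S)\le w$. Suppose that $\omega(v',S(v'))<w$. Then $\omega(x,S(v'))\le w$ for some $x>v'$. By \eqref{eq:dom}, $S(v')-S(x)\in C_j$, so (P1) gives $\omega(x,S(x))\le w$. Thus $y(x)\in\mathcal X$, contradicting the choice of $v'$.

Hence $y'=y(v')$ has input voltage $w$. For $y\in\mathcal X$, the comparison of voltages is \eqref{eq:dom}, and the comparison of input powers follows from \eqref{eq:dom} and (P2). This proves the claim. Applying it to each child of the root with $w=v_0$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}
By \eqref{eq:bfb}, every state satisfies
\begin{equation}\label{eq:cone}
m_j^2-\|\mathbf u_j\|_2^2=4|z_j|^2(\ell_jv_j-|S_j|^2).
\end{equation}
So a relaxed state has $(\mathbf u_j,m_j)\in\Pi_\nu$, and $(1-\eps)L\subseteq L_\eps$.

Next we build a strict state $y^0$ of the zero load. Put $\theta=\mu/(6\kappa_0^2)$ and $\ell_k=\theta/|z_k|^2$, and define $\mathbf S$ and $\mathbf v$ by \eqref{eq:bfa} and \eqref{eq:bfb}. Then $S_j\in\mathbb C_+$ and $\sum_j|z_j||S_j|\le\kappa_0\theta$. Since $N\le\kappa_0$,
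\[
0\le v_0-v_j\le2\kappa_0\theta+N\theta\le\mu/2 .
\]
Hence $\underline v_j<v_j\le v_0$ and $v_j\ge v_0/2$. It follows that
\[
|z_j|^2(\ell_jv_j-|S_j|^2)\ge\theta v_0/2-\kappa_0^2\theta^2\ge\theta v_0/3 .
\]
By \eqref{eq:cone} and $m_j\le2v_0$, we get $m_j-\|\mathbf u_j\|_2\ge\theta/3$ at $y^0$.

Now let $(1-\eps)\s\in L_\eps$, and let $y$ be a state of $\s$ as in the definition of $L_\eps$. At $y$ we have $m_j-\|\mathbf u_j\|_2\ge-2U\nu$. The triple $(1-\eps)y+\eps y^0$ is a state of $(1-\eps)\s$ with $v_j>\underline v_j$. By concavity, it satisfies
\[
m_j-\|\mathbf u_j\|_2\ge\frac{\eps\theta}3-2U\nu\ge\frac{\eps\mu}{18\kappa_0^2}-\frac{\eps\mu}{20\kappa_0^2}>0 .
\]
By \eqref{eq:cone}, it is strict. \qed

\subsection{Proof of Lemma~\ref{lem:tangent}}
Convex combinations of relaxed states are relaxed. By Lemma~\ref{lem:high}, $v_j^+$ is therefore concave on the convex set of loads in $\mathcal S$ that have a relaxed state.

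Let $\hat y$ be the high-voltage solution of $\hs$, and let $y^\circ$ be a strict state of $\hs$. Then $\hat v_k\ge v_k^\circ>\underline v_k$. The function $\varphi_k(y)=\ell_k-|S_k|^2/v_k$ is concave and vanishes at $\hat y$, so
\[
\nabla\varphi_k(\hat y)\cdot(y^\circ-\hat y)\ge\varphi_k(y^\circ)>0 .
\]
Equation \eqref{eq:tangent} says that $\nabla\varphi_k(\hat y)\cdot y=0$, and $\hat y$ satisfies it. So the matrix of the linear system is the Jacobian of \eqref{eq:bf} at $\hat y$, and $\hat y$ solves the system for the load $\hs$.

Let $\dot y$ be in the kernel of this matrix, and let $\lambda\in\mathbb R$. For small $t>0$, the triple $\hat y+t(y^\circ-\hat y+\lambda\dot y)$ is a relaxed state of $\hs$. Lemma~\ref{lem:high} gives $v_k^\circ-\hat v_k+\lambda\dot v_k\le0$. As $\lambda$ is arbitrary, $\dot v_k=0$ for all $k$. Equations \eqref{eq:bfa} and \eqref{eq:tangent} then give $\dot S_k=0$ and $\dot\ell_k=0$, from the leaves upward. So the matrix is nonsingular.

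Let $y_t$ be the high-voltage solution of $\hs+t(\s-\hs)$. These solutions are bounded. By concavity, each limit point as $t\downarrow0$ is a solution of $\hs$ with $\mathbf v\ge\hat{\mathbf v}$, so it equals $\hat y$. For small $t$, $y_t$ is therefore the local solution given by the implicit function theorem. The right derivative of its component $v_j$ at $0$ is $T_j(\s;\hs)-\hat v_j$. The final inequality of the lemma follows from concavity. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\emph{Part (a).} We count vertices, as in the lower bound of \cite{BTN}. Join all buses directly to the root, with $z_j=v_0=1$, $\underline v_j=0.81$ and $\overline v_j=1.21$. Let $\mathcal S=\{\s:0\le\re s_j,\im s_j\le1/2\}$. Then (A) and \eqref{eq:unique} hold. The equations reduce to $|v_j+s_j|^2/v_j=1$. The left side is at least $v_j$, and it increases for $v_j\ge0.81$. In the coordinates $x_j=(0.81+s_j)/0.9$, we thus have $F=\{\s\in\mathcal S:|x_j|\le1\text{ for all }j\}$.

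For $\boldsymbol\theta\in[0,0.4]^N$, the point with $x_j=e^{\ii\theta_j}$ lies in $F$. So $P$ contains the point with $x_j=(1-\eps)e^{\ii\theta_j}+0.9\eps$. Some vertex of $P$ then satisfies $\sum_j\ip{e^{\ii\theta_j}}{x_j}\ge(1-\eps)N$, and hence $\sum_j|x_j-e^{\ii\theta_j}|^2\le2N\eps$.

The vectors $\boldsymbol\theta$ served by one vertex form a set of diameter at most $3\sqrt{N\eps}$, whose volume is at most $(18\pi e\eps)^{N/2}$. The cube has volume $0.16^{N/2}$, so $P$ has at least $(1000\eps)^{-N/2}$ vertices. A polytope of size $m$ has at most $2^m$ vertices, because each vertex is the image of a face of the lifted polyhedron. This proves (a).

\emph{Part (b).} We build a network in which one voltage is locally a quadratic form with $n$ positive and $n$ negative directions. We then place a convex body and its polar in a sublevel set of that form. Choose $\sigma\in(0,1)$ with $\cot(\Phi/2)<\frac{1+\sigma}{1-\sigma}<\beta$. The first inequality is equivalent to
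\[
\varrho:=\frac{2\sigma-(1+\sigma^2)\cos\Phi}{1-\sigma^2}>0 .
\]

\emph{Step 1: a path.} Take a path $0,1,\dots,M,h$, where $h=M+1$. Put $\lambda_h=1$, $\lambda_M=|1-\sigma e^{\ii\Phi}|^2$ and $\lambda_{k-1}=\frac94\lambda_k$ for $1\le k\le M$. Choose $M\ge1$ so large that $\lambda_0>1$. For a small $\zeta>0$, let
\[
z_k=\zeta^{h-k},\qquad \hat s_h=-\sigma e^{\ii\Phi},\qquad \hat s_k=\lambda_k/(2z_k)\quad(k\le M).
\]
With $w_k=z_kS_k$, equations \eqref{eq:bf} become
\begin{equation}\label{eq:shoot}
w_h=\hat s_h,\qquad w_k=\frac{\lambda_k}2+\zeta\Big(w_{k+1}+\frac{|w_{k+1}|^2}{v_{k+1}}\Big),\qquad v_{k-1}=\frac{|v_k+w_k|^2}{v_k}.
\end{equation}
Started from $v_h=x$, this recursion produces a root voltage $f_\zeta(x)$, and it also makes sense for $\zeta=0$. For $\zeta=0$ and $x=1$ it gives $v_k=\lambda_k$. Moreover, $f_0'(x)=\prod_k(1-|w_k|^2/v_k^2)$. All factors are positive near $x=1$, and they stay positive as $x$ increases. Fix a small $\eta>0$ such that $f_0'>0$ on $[1-\eta,\infty)$ and such that $\sigma'=\sigma/(1-\eta)<1$ satisfies $\frac{1+\sigma'}{1-\sigma'}<\beta$.

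Let $\hat v_k$ be the values produced from $x=1$. Set $v_0=f_\zeta(1)$ and $\underline v_k=(1-\eta)\hat v_k$. For small $\zeta$ we have $\hat v_k<v_0$ for $k\ge1$, and $z_k\Lambda_k=\lambda_k/2+O(\zeta)$ for $k\le M$. Let $C$ be the sector between the arguments $0$ and $\Phi$. Then $\sigma_k=O(\zeta)$ for $k\le M$, and $\sigma_h\le\sigma'$. So the products in \eqref{eq:A} are less than $\beta$.

By \eqref{eq:bound}, every solution has $v_h\in[1-\eta,\lambda_0+3]$. On this interval, $f_\zeta'>0$ for small $\zeta$. Hence $\hs$ has exactly one solution. Its Jacobian is nonsingular, because a kernel vector has $f'_\zeta(1)\dot v_h=0$ and is determined by $\dot v_h$.

\emph{Step 2: two sensitivities of opposite sign.} Add $\xi_1$ to $s_M$ and $\xi_2e^{\ii\Phi}$ to $s_h$, with $\xi_1,\xi_2$ real. We denote first-order changes by dots. On line $h$,
\[
\dot\ell_h=-2\sigma\xi_2-\sigma^2\dot v_h,\qquad \dot v_M=\dot v_h+2\xi_2\cos\Phi+\dot\ell_h .
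\]
Eliminating $\dot v_h$ and using \eqref{eq:bfa} gives
\[
\re\dot S_M=\xi_1-\varrho\,\xi_2-\frac{\sigma^2}{1-\sigma^2}\dot v_M,\qquad \im\dot S_M=\xi_2\sin\Phi .
\]
By \eqref{eq:shoot}, the root voltage is a smooth function of $(v_M,w_M,\zeta)$. At $\zeta=0$, its differential in $(v_M,w_M)$ at $(\lambda_M,\lambda_M/2)$ is a positive multiple of $\frac34\dot v_M+3\re\dot w_M$. The root voltage is fixed and $\dot w_M=\zeta\dot S_M$, so
\[
\dot v_M=-4\zeta(\xi_1-\varrho\,\xi_2)+O(\zeta^2)(|\xi_1|+|\xi_2|).
\]
We now fix $\zeta$ so small that Step 1 applies and $\partial v_M/\partial\xi_1<0<\partial v_M/\partial\xi_2$. By the implicit function theorem, there is also a $\gamma\in(0,1)$ such that $\hs/(1-\gamma)$ has a solution with all $v_k\le v_0$.

\emph{Step 3: leaves.} Attach $n$ leaves to bus $M$ by lines of impedance $1$, and $n$ leaves to bus $h$ by lines of impedance $e^{\ii\Phi}$. Then $N=2n+h$. Each leaf gets the lower limit of its parent and has zero load in $\hs$. Unloaded leaves carry no current. So $\hs$ still has a unique solution with a nonsingular Jacobian, and $\hs\in(1-\gamma)L$ with the same $\gamma$.

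By \eqref{eq:bound} and uniqueness, solutions of loads tending to $\hs$ converge to this solution. The implicit function theorem therefore gives a box $\mathcal S$ around $\hs$ on which the solution is unique and smooth. In particular, $F=F^+$. We shrink the box so that the products in \eqref{eq:A} stay below $\beta$ and $v_k<v_0$ for all $k\ge1$.

For $\mathbf p,\mathbf q\in\mathbb R^n$, put the real loads $p_i$ on the leaves at $M$ and the real loads $q_i$ on the leaves at $h$. Subtract $\sum_ip_i$ from $\hat s_M$ and $\sum_iq_i$ from $\hat s_h$. The path then sees only the losses of the new lines. These form the perturbation of Step 2 with $\xi_1=(1+o(1))\|\mathbf p\|_2^2/\hat v_M$ and $\xi_2=(1+o(1))\|\mathbf q\|_2^2$. To second order, $v_M$ thus changes by $c_2^2\|\mathbf q\|_2^2-c_1^2\|\mathbf p\|_2^2$, for some $c_1,c_2>0$.

Use the coordinates $\mathbf a=c_2\mathbf q+c_1\mathbf p$ and $\mathbf b=c_2\mathbf q-c_1\mathbf p$. The load $\s(\mathbf a,\mathbf b)$ is an affine function of them, and
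\begin{equation}\label{eq:saddle}
v_M=\hat v_M+\mathbf a\cdot\mathbf b+o(\|\mathbf a\|_2^2+\|\mathbf b\|_2^2).
\end{equation}

\emph{Step 4: a hard convex restriction.} Litvak, Rudelson and Tomczak-Jaegermann \cite[Theorem~1.1]{LRT} proved the following, with an absolute constant $c_0>0$. For $n\le m$ there is a symmetric convex body $B\subseteq\mathbb R^n$ whose Banach--Mazur distance to every $n$-dimensional projection of a section of an $m$-dimensional simplex is at least
\[
c_0\sqrt{n\big/\ln\big(2m\ln(2m)/n\big)} .
\]
Take $m=\lceil2^{c'n}\rceil$, with $c'>0$ so small that this bound exceeds $48$ for large $n$. Let $B^\circ$ be the polar of $B$. For a small $\delta>0$, depending on $n$, set $\overline v_M=\hat v_M+2\delta^2$ and $\overline v_k=v_0$ for $k\ne M$. Then $U=v_0$ and $\kappa=O(N^2)$. By \eqref{eq:saddle},
\[
K=\{\s(\mathbf a,\mathbf b):\mathbf a\in\delta B,\ \mathbf b\in\delta B^\circ\}\subseteq F .
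\]

Let $P\subseteq F$ be a polyhedron that contains $\hs+\frac12(K-\hs)$, and put $E=\{\mathbf a:\s(\mathbf a,\mathbf 0)\in P\}$. Then $\frac\delta2B\subseteq E$. We claim that $E\subseteq24\delta B$. Otherwise, by convexity, $E$ contains a point $\mathbf a$ on the boundary of $24\delta B$. Choose $\mathbf b\in\frac\delta2B^\circ$ with $\mathbf a\cdot\mathbf b=12\delta^2$. The load $\s(\mathbf a/2,\mathbf b/2)$ is the midpoint of two points of $P$, so it lies in $F$. But by \eqref{eq:saddle}, its only solution has $v_M=\hat v_M+3\delta^2+o(\delta^2)>\overline v_M$. This contradiction proves the claim. So $E$ is a polytope within Banach--Mazur distance $48$ of $B$.

Suppose that $P$, and hence $E$, has a description with $m$ inequalities. Two lifted points with the same slacks span a line in the lifted polyhedron. Since $E$ is bounded, they have the same image in $E$. Thus $E$ is an affine image of the set of slack vectors, which is an affine section of $\mathbb R^m_+$. Bounding the sum of the slacks by a large constant keeps a preimage of every vertex of $E$. So, up to an affine isomorphism, $E$ is a projection of a section of an $m$-dimensional simplex. This contradicts the choice of $B$. Hence $P$ has size greater than $2^{c'n}$, which is at least $2^{c'N/3}$ for $n\ge h$. \qed

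\end{document}
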